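\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsr}{\varepsilon_{\textup{rel}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\heavy}{heavy}
\DeclareMathOperator{\Trunc}{Trunc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Construction of Hierarchically Semi-Separable Matrices from a Sketch of Rank-Independent Size and Nearly the Fewest Possible Entries}
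\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially matrix-free algorithms compress a matrix $A$ into Hierarchically Semi-Separable (HSS) form from a random sketch and selected entries. Existing algorithms need a sketch with at least as many columns as the HSS rank. We prove that the sketch need not grow with the rank or with the dimension. For any $n\times n$ matrix, any cluster tree of logarithmic depth and any storage budget $M$, our algorithm uses $O(\log(1/\epsr))$ non-adaptive products with $A$ and $A^*$ and reads $M\,\mathrm{polylog}(n)\log(1/\epsr)$ entries. Its output has size $M\,\mathrm{polylog}(n)$. Up to an additive $\epsr\fro{A}$, the expected error is within any fixed factor greater than one of the error of the best HSS matrix of size $M$, and the ranks of that matrix need not be known. At prescribed ranks we match the guarantee of the greedy SVD algorithm, which reads all $n^2$ entries. We show that the number of entries is optimal up to the logarithmic factors, even among algorithms that use a small multiple of $\sqrt M$ products, and that $\Omega(n^2)$ entries are necessary without products. The upper bounds extend to $\cH^2$-matrices and to all isotropic Johnson--Lindenstrauss sketching operators.
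\end{abstract}

\section{Introduction}

Dense matrices from integral equations, covariance models and sparse direct solvers often have off-diagonal blocks of low numerical rank. The HSS and $\cH^2$ formats store these blocks with nested bases \cite{borm}, which leads to fast multiplication and factorization. Computing the representation is frequently the most expensive step.

The partially matrix-free algorithm of Martinsson \cite{martinsson} and its adaptive version by Gorman et al.\ \cite{gorman} start from sketches $AR$ and $A^*R$ and then read $O(nr)$ entries, where $r$ is the HSS rank. The bases are taken from the range of the sketch, so $R$ has at least $r$ columns. Yaniv et al.\ \cite{yaniv} found that sketching often dominates the run time. They reduced its cost by allowing general Johnson--Lindenstrauss (JL) operators, for which they proved Frobenius norm and range-finder bounds for a single block. This makes each column cheaper when $A$ is stored explicitly, but the number of columns stays the same. Fully matrix-free methods also use at least $r$ products \cite{levitt,dochen}. For a tree of depth $L$, Amsel et al.\ \cite{amsel} and Yesypenko \cite{yesypenko} obtain an error within a factor $O(\sqrt L)$ of the best possible from $O(rL)$ products.

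The dependence on $r$ matters because ranks grow toward the root. For the three-dimensional Poisson fronts in \cite{yaniv}, $r$ is roughly proportional to $\sqrt n$. If a cluster of $m$ indices has rank about $\sqrt m$, the representation holds $O(n\log n)$ numbers, while the sketch alone holds $n^{3/2}$. Nested cross approximation \cite{bebendorf,mikhalev} dispenses with the sketch, and Mikhalev and Oseledets \cite{mikhalev} ask whether the number of sampled entries can be close to the number of parameters. Entries alone cannot achieve this for general matrices, since one large entry can go unnoticed.

We show that a very narrow sketch is enough to make it possible. We use the sketch only to estimate the row and column norms of the current residual, and we compute the bases from entries. Table~\ref{tab:compare} compares the result with earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
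\hline
Method & Products & Entries & Error relative to the optimum\\
\hline
Partially matrix-free \cite{martinsson,gorman,yaniv} & at least $r$ & $O(nr)$ & none proved\\
Nested cross \cite{bebendorf,mikhalev} & $0$ & $O(nr)$ & unbounded for general $A$\\
Matrix-free \cite{amsel,yesypenko} & $O(rL)$ & $0$ & $O(\sqrt L)$\\
Greedy SVD \cite{amsel} & $0$ & $n^2$ & $\sqrt{2L}$\\
\hline
Theorem~\ref{thm:main}, prescribed ranks ({\bf new}) & $O(\log(1/\epsr))$ & $\widetilde O(M)$ & $(1+\eps)\sqrt{2L}$\\
Theorem~\ref{thm:main}, size $\widetilde O(M)$ ({\bf new}) & $O(\log(1/\epsr))$ & $\widetilde O(M)$ & $1+\eps$\\
\hline
\end{tabular}
\caption{Access to $A$ and Frobenius norm guarantees. Here $M=O(nr)$ is the size of the representation we compete with, and $\widetilde O$ hides $\mathrm{poly}(L/\eps)\log(1/\epsr)$. The new bounds have an additive term $\epsr\fro A$.}
\label{tab:compare}
\end{table}

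We make the following contributions.
\begin{itemize}
\item We give an HSS and $\cH^2$ construction with a near-optimal error bound whose sketch size depends only on the requested number of digits (Theorem~\ref{thm:main}). It reads a number of entries nearly linear in $M$ and competes with every distribution of ranks over the tree that fits in this budget.
\item We prove a range-finder bound for all the nested bases at once, using only approximate row and column norms (Theorem~\ref{thm:range}). The errors of different levels add, and they are not amplified along the tree.
\item We give a Frobenius norm stopping criterion that finds $M$ from a tolerance (Theorem~\ref{thm:adaptive}).
\item We prove that the number of entries is optimal up to logarithmic factors and that the sketch cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}

Several ideas come from earlier work. Sampling by squared norms is due to Frieze, Kannan and Vempala \cite{fkv}, and repeating it on the residual to Deshpande et al.\ \cite{drvw}. For a single low-rank matrix, Pritchard et al.\ \cite{pritchard} select pivots from a sketch much narrower than the rank. They read whole rows and columns, which in our setting would cost about $nr$ entries at the top level alone. Our two sweeps over the tree follow the pattern of the representing sets in \cite{mikhalev}. Zeroing entries that are large relative to their row and column norms was introduced by Bhattacharjee et al.\ \cite{bhattacharjee} for eigenvalue estimation. The outer iteration resembles the approximate projection methods of \cite{hegde}.

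\begin{remark}
Our results concern complexity in exact arithmetic for a given cluster tree. The powers of $L/\eps$ are large, and we have not optimized them. We do not claim that the algorithm with these parameters is faster than existing software.
\end{remark}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:alg} states the algorithm and the main theorem. Sections~\ref{sec:range} and~\ref{sec:fro} prove the error bounds and Section~\ref{sec:impl} the cost bounds. Section~\ref{sec:stop} treats adaptivity, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:concl} concludes. Supporting lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $X(I,J)$ for a submatrix, $\|\cdot\|$ for the two-norm and $\ip XY=\operatorname{trace}(X^*Y)$. A \emph{contraction} is a matrix of two-norm at most one. For singular values $\sigma_1\ge\sigma_2\ge\cdots$ we let
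\[
\|X\|_{(k)}=\Big(\sum_{j\le k}\sigma_j(X)^2\Big)^{1/2}=\max\{|\ip XY| : \rank Y\le k,\ \fro Y\le 1\}.
\]
This quantity obeys the triangle inequality, is at most $\fro X$, and does not increase when $X$ is multiplied by a contraction.

We use the standard sampling estimate of a matrix product \cite{dkm}. Fix an integer $p\ge1$ and let $U$ have $b$ orthonormal columns. Draw $pb$ independent row indices $i_u$ with probabilities $\ell_i=\|U(i,:)\|^2/b$, and put $\Phi_U=\sum_u U(i_u,:)^*e_{i_u}^T/(pb\,\ell_{i_u})$. Computing $\Phi_UY$ requires only the sampled rows of $Y$. For fixed $Y$, bounding the variance of each term by its second moment gives
\begin{equation}\label{eq:amm}
\Ex\,\Phi_UY=U^*Y,\qquad
\Ex\fro{\Phi_UY-U^*Y}^2\le\frac1{pb}\sum_{i:\,\ell_i>0}\frac{\|U(i,:)\|^2\|Y(i,:)\|^2}{\ell_i}\le\frac{\fro Y^2}{p}.
\end{equation}
The algorithm draws each $\Phi_U$ with fresh randomness.

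\subsection{Background on HSS and $\cH^2$ Matrices}\label{sec:hss}
Fix a binary cluster tree of depth $L\ge1$. Each node $\tau$ has a nonempty index set $I_\tau$, which is $[n]$ at the root and is split between the two children of a non-leaf node. Sums over $\tau$ omit the root, so each index lies in at most $L$ of the sets $I_\tau$.

Fix also a partition of $[n]\times[n]$ into blocks $I_\tau\times I_\mu$ given by pairs of non-root nodes. Each pair is either \emph{admissible} or \emph{dense}, and dense pairs consist of two leaves. We assume that every node occurs in at most $c_{\rm sp}$ pairs. The constants denoted by $C$ or $O(\cdot)$ depend only on $c_{\rm sp}$. In the HSS format the admissible pairs are the pairs of siblings and the dense pairs are the diagonal leaf blocks. Other partitions give $\cH^2$ formats.

Let $J_\tau$ be the union of the $I_\mu$ with $(\tau,\mu)$ admissible. Let $F_\tau$ be the union of $J_\tau$ and the sets $J_\pi$ of the ancestors $\pi$ of $\tau$; this union is disjoint. The \emph{row Hankel block} of $X$ is $H_\tau(X)=X(I_\tau,F_\tau)$. For HSS, $F_\tau=[n]\setminus I_\tau$. The \emph{column Hankel block} $H'_\tau(X)$ is defined in the same way from $X^*$ and the transposed partition. We set
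\[
r_\tau(X)=\max\{\rank H_\tau(X),\rank H'_\tau(X)\},\qquad
\size(X)=M_0+\sum_\tau r_\tau(X)^2,\qquad M_0=\sum_{\text{leaves }\tau}|I_\tau|^2 .
\]
A matrix $X$ has a nested representation with $O(\size(X))$ numbers. For $M\ge M_0$ and an integer $r$ between the largest leaf size and $n$, define
\[
\cH(M,r)=\{B:\size(B)\le M,\ \max_\tau r_\tau(B)\le r\},\qquad \OPT=\min_{B\in\cH(M,r)}\fro{A-B}.
\]
The class is closed, so the minimum exists. Note that $n\le M$, and that the bound $r$ is no restriction if $r\ge\min\{n,\sqrt M\}$.

A \emph{nested basis} is a family of matrices $U_\tau=\bar U_\tau Q_\tau$. Here the \emph{transfer matrix} $Q_\tau$ has orthonormal columns, $\bar U_\tau=I$ at a leaf, and $\bar U_\tau=\diag(U_{\nu_1},U_{\nu_2})$ at a node with children $\nu_1,\nu_2$. Only the $Q_\tau$ are stored. Write $P_\tau=U_\tau U_\tau^*$ and $\bar P_\tau=\bar U_\tau\bar U_\tau^*$. Let $\Pi_U$ replace each $X(I_\tau,J_\tau)$ by $P_\tau X(I_\tau,J_\tau)$. For a second nested basis $V$, let $\Pi_V$ multiply each admissible block $X(I_\tau,I_\mu)$ on the right by $V_\mu V_\mu^*$. Both maps leave dense blocks unchanged. They are commuting orthogonal projectors on $\C^{n\times n}$, and nestedness gives
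\begin{equation}\label{eq:nested}
(I-P_\tau)H_\tau(\Pi_UX)=0 .
\end{equation}

We need the usual truncation of an explicitly represented matrix. Part (a) of the next lemma is known \cite{borm,amsel}, and part (b) adds a rule for choosing the ranks. Appendix~\ref{app:trunc} has the proof.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $X$ be represented with bases of dimension at most $b_\tau$. Each of the following can be computed, keeping the dense blocks of $X$, with $O(\sum_\tau b_\tau^3+\sum_{\textup{leaves}}|I_\tau|^3)$ operations and one sort of at most $\sum_\tau b_\tau$ numbers.
\begin{enumerate}
\item[(a)] Given integers $\kappa_\tau\ge0$, a matrix $X'$ with $r_\tau(X')\le\kappa_\tau$ such that $\fro{X-X'}\le\sqrt{2L}\,\fro{X-B}$ whenever $r_\tau(B)\le\kappa_\tau$ for all $\tau$.
\item[(b)] A matrix $\Trunc(X)$ with bases of dimensions at most $\kappa_\tau\le r$, where $\sum_\tau\kappa_\tau^2\le3M$, such that $\fro{X-\Trunc(X)}\le\sqrt{2L}\,\fro{X-B}$ for all $B\in\cH(M,r)$.
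\end{enumerate}
\end{lemma}

\subsection{Background on Johnson--Lindenstrauss Sketching}
We ask the sketch only to avoid badly underestimating the length of one fixed vector.

\begin{definition}[Weak JL operator]\label{def:jl}
A random $R\in\R^{n\times d}$ is a $(\gamma,\delta)$-weak JL operator if, for every row vector $x\in\C^n$,
\[
\Ex\|xR\|^2=\|x\|^2\qquad\text{and}\qquad\Pr\big[\gamma\|xR\|^2<\|x\|^2\big]\le\delta .
\]
\end{definition}

If $y$ is the longer of the real and imaginary parts of $x$, then $\|xR\|\ge\|yR\|$ and $\|y\|^2\ge\|x\|^2/2$. This gives two families of examples.
\begin{itemize}
\item A single standard Gaussian column is a $(2/\delta^2,\delta)$-weak JL operator, because $\Pr[|g|<\delta]\le\delta$ for a standard normal $g$.
\item If $\Ex RR^T=I$ and $R$ preserves the squared length of each real vector up to $1\pm\frac12$ with probability at least $1-\delta$, then $R$ is a $(4,\delta)$-weak JL operator. This covers the Gaussian, sparse and Hadamard operators of \cite{yaniv}. For the first two, $d=O(\log(1/\delta))$ suffices \cite{avron,kane}.
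\end{itemize}

\section{Sampling Based HSS Construction Algorithm}\label{sec:alg}

The algorithm runs $T$ rounds with an integer oversampling factor $p$. All sketches can be computed in one batch at the start. Residuals and the matrices $K_\tau,Z_\tau$ below are never formed, and their entries are evaluated on demand. For weights $w_i$ we write $w_\tau=\sum_{i\in I_\tau}w_i$ and $W=\sum_iw_i$.

\begin{algorithm}[Construction]\label{alg:outer}
Let $B_0$ equal $A$ on the dense blocks and zero elsewhere. For $t=1,\dots,T$, put $E=A-B_{t-1}$ and do the following. Return $\widehat A=\widehat A_T$.
\begin{enumerate}
\item From $AR_t$ and $A^*R_t$ compute $v_i=2\gamma\big(\|(ER_t)(i,:)\|^2+\|(E^*R_t)(i,:)\|^2\big)$ and $w_i=v_i+\frac1n\sum_jv_j$. If $W=0$, set $\widehat E=0$ and go to step 5.
\item Set $k_\tau=\min\big\{2r,\big\lceil\sqrt{8pMw_\tau/W}\,\big\rceil\big\}$.
\item Apply Algorithm~\ref{alg:basis} to $E$ to get a nested basis $U$, and to $E^*$ with the transposed partition to get $V$.
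\item Let $\widehat E$ be zero on dense blocks and $U_\tau\big(\Phi_{U_\tau}E(I_\tau,I_\mu)\Phi_{V_\mu}^*\big)V_\mu^*$ on each admissible block.
\item Set $\widehat A_t=B_{t-1}+\widehat E$ and $B_t=\Trunc(\widehat A_t)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Nested range-finder]\label{alg:basis}
\emph{Downward sweep.} Let $Z_{\rm root}$ have no columns. At a node $\tau$ with parent $\pi$, put
\[
K_\tau=\big[\,E(I_\tau,J_\tau)\quad Z_\pi(I_\tau,:)\,\big].
\]
We call the first group of columns \emph{new} and the second \emph{inherited}.
\begin{enumerate}
\item (Score.) A new column $j\in J_\tau$ has score $c_j=w_j$. If there are inherited columns, draw $s=p^3k_\pi$ independent indices $i_u\in I_\tau$ with probabilities $w_i/w_\tau$, and give inherited column $j$ the score
\[
c_j=\frac2s\sum_{u=1}^s\frac{w_\tau}{w_{i_u}}\,|K_\tau(i_u,j)|^2 .
\]
Let $c_\tau=\sum_jc_j$ and $q_j=c_j/c_\tau$.
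\item (Clip.) Let $K^\flat_\tau(i,j)=K_\tau(i,j)$ if $|K_\tau(i,j)|^2\le pk_\tau w_iq_j$, and $K^\flat_\tau(i,j)=0$ otherwise.
\item (Sample.) Draw $f_\tau=p^2k_\tau$ independent columns $j_u$ with probabilities $q_j$, and let $Z_\tau(:,u)=K^\flat_\tau(:,j_u)/\sqrt{f_\tau q_{j_u}}$.
\end{enumerate}
If $c_\tau=0$, take $K^\flat_\tau=0$ and let $Z_\tau$ have $f_\tau$ zero columns.

\emph{Upward sweep.} At a node $\tau$ where $\bar U_\tau$ has $b$ columns, let $Q_\tau$ consist of the leading $\min\{b,pk_\tau\}$ left singular vectors of $\Phi_{\bar U_\tau}Z_\tau$, and set $U_\tau=\bar U_\tau Q_\tau$.
\end{algorithm}

A small cluster cannot afford to read all the columns sampled by its ancestors, so the columns are thinned again at every node. Repeated thinning rescales entries by large factors. Clipping prevents this from inflating the row norms, so the same weights remain usable all the way down the tree.

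\begin{theorem}[Main result]\label{thm:main}
There is a constant $c_0>0$, depending only on $c_{\rm sp}$, with the following property. Let $A\in\C^{n\times n}$, $\eps\in(0,1)$, $T\ge1$ and $\delta=c_0\eps^2/L^3$. Let $R_1,\dots,R_T\in\R^{n\times d}$ be independent $(\gamma,\delta)$-weak JL operators, and let $p=\lceil(L+\gamma)/\delta\rceil$. Given the sketches $AR_t$ and $A^*R_t$, Algorithm~\ref{alg:outer} reads $O(Tp^6LM)$ entries of $A$, performs $O(T(p^6L^2r+d)M)$ operations, and returns $\widehat A$ with $\size(\widehat A)=O(p^3LM)$. There is a random variable $\zeta\ge0$ with
\[
\Ex\,\zeta^2\le\eps^2\,\OPT^2+\eps^{2T}\fro A^2
\]
such that the following hold.
\begin{enumerate}
\item[(i)] $\fro{A-\widehat A}^2\le\OPT^2+\zeta^2$.
\item[(ii)] If $B,B'\in\cH(M,r)$ and $\fro{\widehat A-B'}\le\lambda\fro{\widehat A-B}$ with $\lambda\ge1$, then $\fro{A-B'}\le\lambda\,(\fro{A-B}+3\zeta)$.
\end{enumerate}
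\end{theorem}

With one Gaussian column per round we have $p=\mathrm{poly}(L/\eps)$. Then $2T$ products and $TM\,\mathrm{poly}(L/\eps)$ entries give
\[
\Ex\fro{A-\widehat A}^2\le(1+\eps^2)\,\OPT^2+\eps^{2T}\fro A^2 .
\]
In the example of the introduction, this replaces about $\sqrt n$ products and $n^{3/2}$ sketch entries by $O(\log(1/\epsr))$ products and $n\,\mathrm{polylog}(n)\log(1/\epsr)$ numbers in total. The second family of operators has $d=O(\log(L/\eps))$ in the Gaussian and sparse cases and gives the smaller value $p=O(L^4/\eps^2)$.

Part (ii) says that an approximation algorithm for any subclass of $\cH(M,r)$ may be run on $\widehat A$ in place of $A$. In particular, take ranks $\kappa_\tau\le r$ with $M_0+\sum_\tau\kappa_\tau^2\le M$, and let $\OPT_\kappa\ge\OPT$ be the best error at these ranks. Lemma~\ref{lem:trunc}(a) returns $B'$ with $r_\tau(B')\le\kappa_\tau$ and
\[
\big(\Ex\fro{A-B'}^2\big)^{1/2}\le\sqrt{2L}\,\big((1+3\eps)\,\OPT_\kappa+3\eps^T\fro A\big).
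\]
Taking $\eps\le1/(5L)$ absorbs the factor $3\sqrt{2L}$ in the additive term with one more round.

\section{Range-finder Bounds}\label{sec:range}

In this section we fix a matrix $E$ that vanishes on the dense blocks and arbitrary positive weights $w_i$, and we define $k_\tau$ by step 2 of Algorithm~\ref{alg:outer}. Let $a_i=\|E(i,:)\|^2$ and $a_i'=\|E(:,i)\|^2$. The mass that the weights underestimate and the resulting error scale are
\begin{equation}\label{eq:theta}
\beta=\sum_{i:\,2a_i>w_i}a_i+\sum_{i:\,2a_i'>w_i}a_i',\qquad
\Theta=\frac{L\fro E^2+W}{p}+\beta .
\end{equation}
The sampled bases need not approximate each Hankel block of $E$ well, since a small cluster sees few of the distant columns. We prove instead that what they miss is nearly orthogonal to every matrix within the storage budget.

\begin{theorem}[Nested range-finder bound]\label{thm:range}
Let $U$ be the output of Algorithm~\ref{alg:basis}. There is a random variable $\xi_U\ge0$ with $\Ex\,\xi_U^2\le CL^2\Theta$ such that
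\[
|\ip{E}{(I-\Pi_U)X}|\le\xi_U\,\fro{(I-\Pi_U)X}
\]
simultaneously for all $X$ whose ranks $\rho_\tau=\rank H_\tau(X)$ satisfy $\rho_\tau\le2r$ and $\sum_\tau\rho_\tau^2\le8M$.
\end{theorem}

The proof uses three lemmas from Appendix~\ref{app:range}. For a matrix $Y$ with rows indexed by $I_\tau$, call row $i$ \emph{heavy} if $\|Y(i,:)\|^2>w_i$, and let $\heavy(Y)$ be the sum of the squared norms of the heavy rows. Lemma~\ref{lem:rows} shows that heavy rows carry little mass. Lemma~\ref{lem:factor} provides factorizations
\begin{equation}\label{eq:factor}
K_\tau=Z_\tau O_\tau+D_\tau,\qquad\|O_\tau\|\le1,
\end{equation}
in which $\|D_\tau\|_{(k_\tau)}$ is small. Lemma~\ref{lem:up} bounds the part $N_\tau=(\bar P_\tau-P_\tau)Z_\tau$ discarded in the upward sweep. Together they give
\begin{equation}\label{eq:Lambda}
\Ex\,\Lambda\le CL\Theta,\qquad\text{where}\quad
\Lambda=\sum_\tau\Big(\heavy(K_\tau)+\heavy(Z_\tau)+\|D_\tau\|_{(k_\tau)}^2+\|N_\tau\|_{(k_\tau)}^2\Big).
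\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
We carry $X$ down the tree with the contractions in \eqref{eq:factor}. For $\tau$ with parent $\pi$, define a matrix of the same shape as $K_\tau$ by
\[
X_\tau=\big[\,X(I_\tau,J_\tau)\quad X_\pi(I_\tau,:)\,O_\pi^*\,\big],
\]
where the second group is empty if $\pi$ is the root. By induction, $X_\tau$ equals $H_\tau(X)$ times a contraction. Hence, by \eqref{eq:nested}, the matrix $Y_\tau=(I-P_\tau)X_\tau$ satisfies
\begin{equation}\label{eq:Y}
\rank Y_\tau\le\rho_\tau,\qquad
\sum_\tau\fro{Y_\tau}^2\le\sum_\tau\fro{H_\tau((I-\Pi_U)X)}^2\le L\,\fro{(I-\Pi_U)X}^2 .
\end{equation}

We evaluate $\ip{K_\tau}{Y_\tau}$ in two ways. Separating new and inherited columns gives
\[
\ip{K_\tau}{Y_\tau}=\ip{E(I_\tau,J_\tau)}{(I-P_\tau)X(I_\tau,J_\tau)}+\psi_\tau,\qquad
\psi_\tau=\ip{Z_\pi(I_\tau,:)}{(I-P_\tau)X_\pi(I_\tau,:)O_\pi^*},
\]
with $\psi_\tau=0$ at the children of the root. Next, write $I-P_\tau=(\bar P_\tau-P_\tau)(I-P_\tau)+(I-\bar P_\tau)$. The matrix $I-\bar P_\tau$ is zero at a leaf and equals $\diag(I-P_{\nu_1},I-P_{\nu_2})$ otherwise. So \eqref{eq:factor} gives
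\[
\ip{K_\tau}{Y_\tau}=\ip{D_\tau}{Y_\tau}+\ip{N_\tau}{Y_\tau O_\tau^*}+\sum_{\nu\text{ child of }\tau}\psi_\nu .
\]
When we sum both expressions over $\tau$, the terms $\psi$ cancel and
\[
\ip E{(I-\Pi_U)X}=\sum_\tau\big(\ip{D_\tau}{Y_\tau}+\ip{N_\tau}{Y_\tau O_\tau^*}\big).
\]
Put $\omega_\tau=\|D_\tau\|_{(\rho_\tau)}+\|N_\tau\|_{(\rho_\tau)}$. By \eqref{eq:Y} and the Cauchy--Schwarz inequality,
\[
|\ip E{(I-\Pi_U)X}|\le\Big(L\sum_\tau\omega_\tau^2\Big)^{1/2}\fro{(I-\Pi_U)X}.
\]

It remains to bound $\sum_\tau\omega_\tau^2$ independently of $X$. If $\rho_\tau\le k_\tau$, then $\omega_\tau^2\le2\|D_\tau\|_{(k_\tau)}^2+2\|N_\tau\|_{(k_\tau)}^2$. If $\rho_\tau>k_\tau$, we use
\[
\omega_\tau^2\le(\fro{K_\tau}+2\fro{Z_\tau})^2\le5\big(2w_\tau+\heavy(K_\tau)+\heavy(Z_\tau)\big).
\]
In this case $k_\tau<2r$, so the definition of $k_\tau$ gives $w_\tau\le W\rho_\tau^2/(8pM)$. The weights $w_\tau$ of all such nodes therefore sum to at most $W/p$. We may take $\xi_U^2=L(5\Lambda+10W/p)$, and \eqref{eq:Lambda} finishes the proof.
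\end{proof}

\section{Frobenius Norm Bounds}\label{sec:fro}

We first show that one round behaves almost like an orthogonal projection onto a linear space containing the whole class $\cH(8M,2r)$.

\begin{theorem}[One round]\label{thm:round}
Fix $E$ and $w$ as in Section~\ref{sec:range}, and let $\widehat E$ be computed by steps 2--4 of Algorithm~\ref{alg:outer}. There is a random variable $\zeta\ge0$ with $\Ex\,\zeta^2\le CL^2\Theta$ such that
\[
|\ip{E-\widehat E}{\widehat E-X}|\le\zeta\,\fro{\widehat E-X}\qquad\text{for all }X\in\cH(8M,2r).
\]
\end{theorem}

\begin{proof}
Let $\Pi=\Pi_U\Pi_V$. We have the orthogonal decomposition
\[
(I-\Pi)X=(I-\Pi_U)X+(I-\Pi_V)\Pi_UX .
\]
For any node $\mu$, the matrix $H'_\mu(X)^*$ is a stack of blocks $X(I_\tau,I_\mu)$, one for each admissible pair $(\tau,\mu')$ in which $\mu'$ is $\mu$ or an ancestor of $\mu$. The map $\Pi_U$ multiplies this stack on the left by a block diagonal matrix. Thus $\rank H'_\mu(\Pi_UX)\le\rank H_\mu'(X)$. We apply Theorem~\ref{thm:range} to $E$ and $X$, and its transposed form to $E^*$ and $(\Pi_UX)^*$. This gives
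\begin{equation}\label{eq:two}
|\ip E{(I-\Pi)X}|\le(\xi_U^2+\xi_V^2)^{1/2}\,\fro{(I-\Pi)X}.
\end{equation}

Now condition on $U$ and $V$, and let $G=E(I_\tau,I_\mu)$ be an admissible block. Then
\[
\Phi_{U_\tau}G\Phi_{V_\mu}^*-U_\tau^*GV_\mu=(\Phi_{U_\tau}-U_\tau^*)G\Phi_{V_\mu}^*+U_\tau^*G(\Phi_{V_\mu}^*-V_\mu).
\]
The first term has mean zero given $\Phi_{V_\mu}$. By \eqref{eq:amm}, the expected squared norm of the sum is at most $\frac1p(1+\frac1p)\fro G^2+\frac1p\fro G^2$. Summing over the blocks gives $\Ex\fro{\widehat E-\Pi E}^2\le3\fro E^2/p$.

Since $\Pi\widehat E=\widehat E$, we have $(I-\Pi)X=-(I-\Pi)(\widehat E-X)$ and
\[
\ip{E-\widehat E}{\widehat E-X}=-\ip E{(I-\Pi)X}-\ip{\widehat E-\Pi E}{\Pi(\widehat E-X)} .
\]
By \eqref{eq:two} and the Cauchy--Schwarz inequality, the claim holds with $\zeta^2=\xi_U^2+\xi_V^2+\fro{\widehat E-\Pi E}^2$.
\end{proof}

\begin{proof}[Proof of the error bounds in Theorem~\ref{thm:main}]
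Consider round $t$ and condition on the earlier rounds. Then $E=A-B_{t-1}$ is fixed and vanishes on the dense blocks, and $R_t$ is independent of it. Definition~\ref{def:jl} gives $\Ex W=8\gamma\fro E^2$. The event $2a_i>w_i$ implies $\gamma\|E(i,:)R_t\|^2<a_i$, and similarly for $a_i'$. Hence $\Ex\beta\le2\delta\fro E^2$, and our choice of $p$ gives $\Ex\,\Theta\le10\delta\fro E^2$.

For $B\in\cH(M,r)$, the matrix $X=B-B_{t-1}$ has ranks at most $2r$. By Lemma~\ref{lem:trunc}(b), its size is at most $M_0+2(M-M_0)+6M\le8M$. Theorem~\ref{thm:round} therefore provides $\zeta_t$ with
\begin{equation}\label{eq:orth}
|\ip{A-\widehat A_t}{\widehat A_t-B}|\le\zeta_t\,\fro{\widehat A_t-B}\qquad\text{for all }B\in\cH(M,r).
\end{equation}
In the case $W=0$, inequality \eqref{eq:orth} holds with $\zeta_t^2=\fro E^2\le\beta$. Thus $\zeta_t^2$ has conditional mean at most $CL^2\delta\fro E^2$, and for small enough $c_0$,
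\begin{equation}\label{eq:zeta}
\Ex\,\zeta_t^2\le\frac{\eps^2}{20L}\,\Ex\fro{A-B_{t-1}}^2 .
\end{equation}

Write $y=\fro{A-\widehat A_t}$ and $x=\fro{\widehat A_t-B}$. We use \eqref{eq:orth} in the expansion of $\fro{A-B}^2$ and in the identity $x^2=\ip{A-B}{\widehat A_t-B}-\ip{A-\widehat A_t}{\widehat A_t-B}$ to obtain
\begin{equation}\label{eq:pyth}
y^2+(x-\zeta_t)^2\le\fro{A-B}^2+\zeta_t^2,\qquad x\le\fro{A-B}+\zeta_t .
\end{equation}
For an optimal $B$, Lemma~\ref{lem:trunc}(b) and \eqref{eq:pyth} give
\[
\fro{A-B_t}^2\le2y^2+4Lx^2\le10L\,(\OPT^2+\zeta_t^2).
\]
By \eqref{eq:zeta}, it follows that $\Ex\,\zeta_{t+1}^2\le\frac{\eps^2}2(\OPT^2+\Ex\,\zeta_t^2)$, and also $\Ex\,\zeta_1^2\le\eps^2\fro A^2$. Induction gives $\Ex\,\zeta_t^2\le\eps^2\OPT^2+\eps^{2t}\fro A^2$. We set $t=T$ and $\zeta=\zeta_T$. Part (i) follows from \eqref{eq:pyth}.

For part (ii), applying \eqref{eq:orth} to $B'$ gives
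\[
\fro{A-B'}^2\le y^2+(\lambda x+\zeta)^2\le\lambda^2\big(y^2+(x+\zeta)^2\big).
\]
By the triangle inequality in $\R^2$ and \eqref{eq:pyth},
\[
\big(y^2+(x+\zeta)^2\big)^{1/2}\le\big(y^2+(x-\zeta)^2\big)^{1/2}+2\zeta\le\fro{A-B}+3\zeta.\qedhere
\]
\end{proof}

\section{Implementation Details}\label{sec:impl}

This section proves the cost bounds in Theorem~\ref{thm:main}. The dense blocks have $O(M)$ entries and are read once. All other counts are for one round. There are fewer than $2n$ nodes and $\sum_\tau w_\tau\le LW$, so
\begin{equation}\label{eq:ksum}
\sum_\tau k_\tau^2\le16pLM+4n\le20pLM .
\end{equation}
The bases of $\widehat E$ have dimensions at most $pk_\tau$, which gives $\size(\widehat A_t)=O(p^3LM)$.

\subsection{Entries Read}
Each column of $Z_\tau$ descends from one column of $E$ through at most $L$ clippings and rescalings. We store its index, thresholds and scale factors. One entry of $Z_\tau$ then costs one entry of $E$ and $O(L)$ operations. Scoring and drawing new columns requires no entries.

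Scoring the inherited columns at $\tau$ reads a $p^3k_\pi\times p^2k_\pi$ submatrix. By \eqref{eq:ksum}, this totals $O(p^6LM)$ entries. The upward sweep reads a $pb\times p^2k_\tau$ submatrix, where $b=|I_\tau|$ at a leaf and $b\le p(k_{\nu_1}+k_{\nu_2})$ otherwise. Step 4 of Algorithm~\ref{alg:outer} reads at most $p^4k_\tau k_\mu$ entries per admissible pair. These last two stages total $O(p^5LM)$ entries.

\subsection{Arithmetic Operations}
Applying $B_{t-1}$ and $B_{t-1}^*$ to $R_t$ costs $O(dM)$, and preparing the distributions proportional to $w$ costs $O(nL)$. The dense products and singular value decompositions in the upward sweep and in step 4 cost $O(pr)$ per entry read there. By Lemma~\ref{lem:trunc}, truncation fits within the bound of the theorem.

Rows of nested bases are needed only at sampled indices. A row of $U_\tau$ is obtained by passing a vector through the transfer matrices on one path from a leaf to $\tau$. To draw an index with probability $\ell_i$, start with a uniformly random coordinate vector $x$ and split $Q_\tau x$ into the parts $x_1,x_2$ belonging to the children. Continue in child $j$ with the vector $x_j$, with probability $\|x_j\|^2/\|x\|^2$. At a leaf $\nu$, draw $i$ with probability proportional to $|(Q_\nu x)_i|^2$.

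To evaluate $B_{t-1}$, we keep with each column of $Z_\tau$ the coefficients of the corresponding column of $B_{t-1}(I_\tau,:)$ in the basis of $B_{t-1}$ at $\tau$. When a new column is drawn, these take one path and one coupling matrix to compute. They pass to a child through one transfer matrix. Each entry of $B_{t-1}$ that we need is then an inner product of length at most $r$.

Every node samples $O(p^3r)$ rows and columns. A stored matrix serves only its own node, its children, its ancestors and nodes paired with these. It is therefore applied to $O(Lp^3r)$ vectors. The stored matrices hold $O(p^3LM)$ numbers, so this work totals $O(p^6L^2rM)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Stopping Criterion for the Adaptive Algorithm}\label{sec:stop}

Suppose now that only a tolerance $\epsr\in(0,1/2)$ is given. We run Algorithm~\ref{alg:outer} for $M=M_0,2M_0,4M_0,\dots$ with
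\[
r=\min\{n,\lceil\sqrt M\rceil\},\qquad\eps=1/10,\qquad T=\lceil\log_{10}(50/\epsr)\rceil ,
\]
using the same $T$ Gaussian columns in every run. As in \cite{gorman,yaniv}, we stop by comparing Frobenius norms of sketches. Let $R'$ be an independent Gaussian matrix with $d'$ columns and entries of variance $1/d'$. We stop as soon as
\begin{equation}\label{eq:stop}
3\,\fro{AR'-\widehat AR'}^2\le\epsr^2\,\fro{AR'}^2 .
\end{equation}

\begin{theorem}\label{thm:adaptive}
Let $M^\star$ be the smallest size of a matrix $B$ with $\fro{A-B}\le\epsr\fro A/5$. For a suitable $d'=O(\log\log(3n))$, the following holds with probability at least $0.9$. The procedure stops with $M<2M^\star$, reads $M^\star\,\mathrm{poly}(L)\log(1/\epsr)$ entries, and returns $\widehat A$ of size $M^\star\,\mathrm{poly}(L)$ with $\fro{A-\widehat A}\le\epsr\fro A$.
\end{theorem}

\begin{proof}
Consider the first budget $M\ge M^\star$, which is less than $2M^\star$. For this budget $\OPT\le\epsr\fro A/5$ and $(\Ex\,\zeta^2)^{1/2}\le\epsr\fro A/25$. By Markov's inequality and Theorem~\ref{thm:main}(i), $\fro{A-\widehat A}^2\le\frac2{25}\epsr^2\fro A^2$ with probability at least $0.96$.

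Since $M^\star\le\size(A)\le(L+1)n^2\le n^3$, there are $O(\log n)$ runs up to this one, and their outputs are independent of $R'$. For a fixed matrix $Y$ and $d'\ge80\log(2/\delta')$, we have $\frac12\fro Y^2\le\fro{YR'}^2\le\frac32\fro Y^2$ with probability at least $1-\delta'$ \cite[Theorem 5.2]{avron}. By a union bound, we can choose $d'$ so that this holds for $A$ and all these residuals with probability at least $0.95$. Then \eqref{eq:stop} implies $\fro{A-\widehat A}\le\epsr\fro A$. Moreover, \eqref{eq:stop} holds for the budget above, because $3\cdot\frac32\cdot\frac2{25}<\frac12$. The entry counts of the runs form a geometric series.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider the HSS format on a complete binary tree with $n\ge4$ leaves of size one, and let $2n\le M\le n^2$. Suppose that a randomized adaptive algorithm uses at most $n_v$ products with $A$ or $A^*$ and at most $n_e$ entries, and that $\Ex\fro{A-\widehat A}^2\le\frac12\fro A^2$ for every $A$ of size at most $M$. Then
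\[
n_e+n_v\sqrt M\ge M/64 .
\]
If $n_v=0$, then $n_e\ge n^2/2$.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $8k^2\le M$, so that $k^2>M/32$ and $k\le n/2$. Let $A$ have independent standard complex Gaussian entries in the block of one pair of siblings of size $k$, and zeros elsewhere. Only nodes in the two subtrees have nonzero rank, and $r_\nu(A)\le|I_\nu|$. So $\size(A)\le n+4k^2\le M$. The algorithm observes at most $n_e+kn_v$ adaptively chosen linear functionals of the block. Conditioned on them, the component of the block in their common kernel is still standard Gaussian. The mean squared error is therefore at least $k^2-n_e-kn_v$. By assumption it is at most $k^2/2$, which proves the first claim.

For the second claim, let $A=\pm e_ie_j^T$ with a uniformly random sign and position. Its size is at most $n+2L\le2n$. The algorithm reads the nonzero entry with probability at most $n_e/n^2$. If it does not, the output is independent of the sign, and the mean squared error is at least one. Hence $1-n_e/n^2\le1/2$.
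\end{proof}

Theorem~\ref{thm:main} with $T=1$ and $\eps=1/2$ solves this task with two products and $M\,\mathrm{polylog}(n)$ entries. So the number of entries required is $\Theta(n^2)$ with no products, and it is $M$ up to logarithmic factors for every number of products from $2$ to $\sqrt M/128$.

\section{Conclusions}\label{sec:concl}

We have shown that partially matrix-free HSS and $\cH^2$ construction needs only a constant number of matrix-vector products per digit of accuracy, whatever the ranks and the dimension. Such a sketch locates a set of entries, larger than the compressed matrix only by logarithmic factors, from which a near-optimal approximation can be computed. Two questions remain. One is how far the powers of $L$ can be lowered, which will decide whether the method is useful in practice. The other is whether the number of products can also be made independent of the tolerance while still reading nearly $M$ entries.

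\begin{thebibliography}{99}\small
\bibitem{amsel} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. \emph{SIAM J. Matrix Anal. Appl.} 47, 2026. arXiv:2505.16937.
\bibitem{avron} H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. \emph{J. ACM} 58, 2011.
\bibitem{bebendorf} M. Bebendorf and R. Venn. Constructing nested bases approximations from the entries of non-local operators. \emph{Numer. Math.} 121, 2012.
\bibitem{bhattacharjee} R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647, 2021.
\bibitem{borm} S. B\"orm. \emph{Efficient Numerical Methods for Non-local Operators}. European Mathematical Society, 2010.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2, 2006.
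\bibitem{dochen} E. Do and C. Chen. Simultaneous matrix-free HSS compression and factorization with adaptive ranks. arXiv:2610.16913, 2026.
\bibitem{douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17, 1966.
\bibitem{dkm} P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{fkv} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM} 51, 2004.
\bibitem{gorman} C. Gorman, G. Ch\'avez, P. Ghysels, T. Mary, F.-H. Rouet and X. S. Li. Robust and accurate stopping criteria for adaptive randomized sampling in matrix-free hierarchically semiseparable construction. \emph{SIAM J. Sci. Comput.} 41, 2019.
\bibitem{hegde} C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory} 61, 2015.
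\bibitem{kane} D. M. Kane and J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
\bibitem{levitt} J. Levitt and P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. \emph{SIAM J. Sci. Comput.} 46, 2024.
\bibitem{martinsson} P.-G. Martinsson. A fast randomized algorithm for computing a hierarchically semiseparable representation of a matrix. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\bibitem{mikhalev} A. Yu. Mikhalev and I. V. Oseledets. Iterative representing set selection for nested cross approximation. \emph{Numer. Linear Algebra Appl.} 23, 2016. arXiv:1309.1773.
\bibitem{pritchard} N. Pritchard, T. Park, Y. Nakatsukasa and P.-G. Martinsson. IterativeCUR: Large rank-adaptive approximation from a small recycled sketch. arXiv:2509.21963, 2025.
\bibitem{yaniv} Y. Yaniv, P. Ghysels, O. A. Malik, H. A. Boateng and X. S. Li. Construction of hierarchically semi-separable matrix representation using adaptive Johnson--Lindenstrauss sketching. arXiv:2302.01977, 2023.
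\bibitem{yesypenko} A. Yesypenko. Quasi-optimal randomized recovery of $\cH^2$ matrices. arXiv:2610.04574, 2026.
\end{thebibliography}

\appendix

\section{Lemmas for the Proof of Theorem~\ref{thm:range}}\label{app:range}

We use the setting of Section~\ref{sec:range}. The first lemma controls the row norms during the downward sweep.

\begin{lemma}[Row norms]\label{lem:rows}
For $i\in I_\tau$, both $\Ex\|K_\tau(i,:)\|^2$ and $\Ex\|Z_\tau(i,:)\|^2$ are at most $a_i$. Moreover,
\[
\Ex\sum_\tau\big(\heavy(K_\tau)+\heavy(Z_\tau)\big)\le8L\Theta .
\]
\end{lemma}

\begin{proof}
Fix $i$. For a non-root node $\nu$ containing $i$, put $\chi_\nu=\|Z_\nu(i,:)\|^2-\|K_\nu^\flat(i,:)\|^2$. Condition on everything drawn before step 3 at $\nu$. If $c_\nu=0$, then $\chi_\nu=0$. Otherwise, the columns of $K^\flat_\nu$ with $q_j=0$ vanish, so $\chi_\nu$ has mean zero. By the clipping rule, its variance is at most
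\[
\frac1{f_\nu}\sum_{j:\,q_j>0}\frac{|K_\nu^\flat(i,j)|^4}{q_j}\le\frac{pk_\nu w_i}{f_\nu}\,\|K_\nu(i,:)\|^2=\frac{w_i}p\,\|K_\nu(i,:)\|^2 .
\]
If $\pi$ is the parent of $\nu$, then
\[
\|K_\nu(i,:)\|^2=\|E(i,J_\nu)\|^2+\|Z_\pi(i,:)\|^2,\qquad\|Z_\nu(i,:)\|^2\le\|K_\nu(i,:)\|^2+\chi_\nu .
\]
Let $y$ be $\|K_\tau(i,:)\|^2$ or $\|Z_\tau(i,:)\|^2$. The sets $J_\nu$ along a path are disjoint, so $y\le a_i+\chi$, where $\chi$ is a sum of at most $L$ of the martingale differences $\chi_\nu$. This proves $\Ex y\le a_i$, and the variance bound then gives $\Ex\chi^2\le Lw_ia_i/p$.

If $y>w_i\ge2a_i$, then $\chi\ge y/2$, and so $y\le y^2/w_i\le4\chi^2/w_i$. A row with $w_i\ge2a_i$ thus contributes at most $4La_i/p$ to the expected heavy mass of $K_\tau$ or $Z_\tau$. Any other row contributes at most $a_i$ and is counted in $\beta$. Since each index lies in at most $L$ nodes, the total is at most $2L(4L\fro E^2/p+\beta)$.
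\end{proof}

The second lemma expresses $K_\tau$ through its sampled columns with coefficients of norm at most one. We use Douglas's lemma \cite{douglas}: if $GG^*\preceq YY^*$, then $G=YO$, where $O=Y^\dagger G$ is a contraction. The algorithm never computes these coefficients.

\begin{lemma}[Contractive factorization]\label{lem:factor}
There are factorizations \eqref{eq:factor} with $\Ex\sum_\tau\|D_\tau\|_{(k_\tau)}^2\le CL\Theta$.
\end{lemma}

\begin{proof}
Fix $\tau$ and drop the subscript from $K,K^\flat,Z,k,f$ and $c$. Let $K'$ be $K$ with its heavy rows set to zero, and let $g_j=\|K'(:,j)\|^2$. Let $K''$ be $K'$ with the columns satisfying $g_j>c_j$ set to zero. Then
\begin{equation}\label{eq:light}
\|K''(i,:)\|^2\le w_i,\qquad\|K''(:,j)\|^2\le c_j,\qquad
h_\tau:=\fro{K-K''}^2=\heavy(K)+\sum_{j:\,g_j>c_j}g_j .
\end{equation}

\emph{The scores miss little mass.} A new column with $g_j>c_j$ has $a_j'>w_j$ and $g_j\le\|E(I_\tau,j)\|^2$. The sets $I_\tau\times J_\tau$ are disjoint, so such columns contribute at most $\beta$ to $\sum_\tau h_\tau$. For an inherited column, condition on $K$. Then $c_j/2$ is at least the average of the $s$ independent terms $(w_\tau/w_{i_u})|K'(i_u,j)|^2$. These lie in $[0,w_\tau]$ and have mean $g_j$, so their average has variance at most $w_\tau g_j/s$. Chebyshev's inequality gives $g_j\Pr[c_j<g_j]\le4w_\tau/s$. There are $s/p$ inherited columns, which together contribute at most $4w_\tau/p$ in expectation. With Lemma~\ref{lem:rows}, we get
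\begin{equation}\label{eq:hc}
\Ex\sum_\tau h_\tau\le CL\Theta,\qquad
\Ex\sum_\tau c_\tau\le\sum_\tau\Big(\sum_{j\in J_\tau}w_j+2\sum_{i\in I_\tau}a_i\Big)\le c_{\rm sp}LW+2L\fro E^2\le CpL\Theta .
\end{equation}

From now on, condition on $K$ and the scores. If $c=0$, then $K''=0$, and $O_\tau=0$ gives $\fro{D_\tau}^2=h_\tau$. Otherwise write $K''=G+G'$, where $G$ holds the entries that survive clipping.

\emph{The clipped entries have small two-norm.} A nonzero entry of $G'$ has $c_j>0$ and $|G'(i,j)|^2>pkw_ic_j/c$. For unit vectors $x$ and $y$, summing over these entries gives
\[
|x^*G'y|\le\sqrt{\frac c{pk}}\ \sum_{i,j}\frac{|G'(i,j)|\,|x_i|}{\sqrt{w_i}}\cdot\frac{|G'(i,j)|\,|y_j|}{\sqrt{c_j}}\le\sqrt{\frac c{pk}},
\]
by the Cauchy--Schwarz inequality and \eqref{eq:light}. Hence $\|G'\|_{(k)}^2\le c/p$.

\emph{The remaining entries factor through the sample.} Let $Z''(:,u)=G(:,j_u)/\sqrt{fq_{j_u}}$, with the same indices $j_u$ as in $Z$. Then $\Ex\fro{Z-Z''}^2=\fro{K^\flat-G}^2\le h_\tau$. Also $\Ex Z''Z''^*=GG^*$, and by \eqref{eq:light},
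\[
\Ex\fro{GG^*-Z''Z''^*}^2\le\frac1f\sum_{j:\,q_j>0}\frac{\|G(:,j)\|^4}{q_j}\le\frac{c^2}f .
\]
Let $\Gamma$ be the positive part of the Hermitian matrix $GG^*-Z''Z''^*$, so that $GG^*\preceq Z''Z''^*+\Gamma$. Douglas's lemma with $Y=[\,Z''\ \ \Gamma^{1/2}\,]$ gives contractions $O_\tau$ and $O'$ with $G=Z''O_\tau+\Gamma^{1/2}O'$. The sum of the $k$ largest eigenvalues of $\Gamma$ is at most $\sqrt k\,\fro\Gamma$. Therefore
\[
\Ex\|\Gamma^{1/2}O'\|_{(k)}^2\le\sqrt k\ \Ex\fro\Gamma\le c\sqrt{k/f}=c/p .
\]
Finally,
\[
D_\tau=K-ZO_\tau=(K-K'')+G'+\Gamma^{1/2}O'+(Z''-Z)O_\tau .
\]
The conditional mean of $\|D_\tau\|_{(k)}^2$ is thus at most $8(h_\tau+c/p)$, and \eqref{eq:hc} completes the proof.
\end{proof}

\begin{lemma}[Upward sweep]\label{lem:up}
We have $\Ex\sum_\tau\|N_\tau\|_{(k_\tau)}^2\le9L\fro E^2/p$.
\end{lemma}

\begin{proof}
Condition on $Z_\tau$ and $\bar U_\tau$. Let $Y=\Phi_{\bar U_\tau}Z_\tau$ and $e=\fro{Y-\bar U_\tau^*Z_\tau}$. The choice of $Q_\tau$ gives $\|(I-Q_\tau Q_\tau^*)Y\|^2\le\fro Y^2/(pk_\tau)$. Hence
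\[
\|N_\tau\|_{(k_\tau)}=\|(I-Q_\tau Q_\tau^*)\bar U_\tau^*Z_\tau\|_{(k_\tau)}\le e+\frac{\fro Y}{\sqrt p}\le2e+\frac{\fro{Z_\tau}}{\sqrt p}.
\]
By \eqref{eq:amm}, the conditional mean of the square is at most $9\fro{Z_\tau}^2/p$. Lemma~\ref{lem:rows} gives $\Ex\sum_\tau\fro{Z_\tau}^2\le L\fro E^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Let $g_{\tau,j}=\sigma_j(H_\tau(X))^2+\sigma_j(H_\tau'(X))^2$. For ranks $\kappa=(\kappa_\tau)$, let $\Psi(\kappa)=\sum_\tau\sum_{j>\kappa_\tau}g_{\tau,j}$. Going up the tree, let $Q_\tau$ consist of the leading $\kappa_\tau$ left singular vectors of $\bar U_\tau^*H_\tau(X)$, or of a basis of its range if the rank is smaller. Define $V$ in the same way from $X^*$, and put $X'=\Pi_U\Pi_VX$. By \eqref{eq:nested} and its transpose, $r_\tau(X')\le\kappa_\tau$.

The projector $I-P_\pi$ is the orthogonal sum of the projectors $\bar P_\tau-P_\tau$, padded with zeros, over the subtree of $\pi$. Therefore
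\[
\fro{(I-\Pi_U)X}^2=\sum_\tau\fro{(\bar P_\tau-P_\tau)H_\tau(X)}^2\le\sum_\tau\sum_{j>\kappa_\tau}\sigma_j(H_\tau(X))^2 .
\]
The same holds for $V$, so $\fro{X-X'}^2\le\fro{(I-\Pi_U)X}^2+\fro{(I-\Pi_V)X}^2\le\Psi(\kappa)$. For any $B$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\Psi\big((r_\tau(B))_\tau\big)\le\sum_\tau\big(\fro{H_\tau(X-B)}^2+\fro{H'_\tau(X-B)}^2\big)\le2L\,\fro{X-B}^2 .
\end{equation}
Since $\Psi$ is nonincreasing in each rank, this proves (a).

For (b), regard each pair $(\tau,j)$ with $j\le r$ and $g_{\tau,j}>0$ as an item of gain $g_{\tau,j}$ and cost $2j-1$. Sort the items by decreasing ratio of gain to cost. Take the shortest initial segment of cost at least $M$, or all items if there is no such segment. For each $\tau$ the ratio strictly decreases in $j$, so the chosen items are those with $j\le\kappa_\tau$ for some $\kappa_\tau\le r$. Their total cost is $\sum_\tau\kappa_\tau^2\le M+2r\le3M$. They have the best ratios, so no set of items of cost at most $M$ has a larger total gain. Hence $\Psi(\kappa)\le\Psi((r_\tau(B))_\tau)$ for every $B\in\cH(M,r)$, and \eqref{eq:EY} proves (b).

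The operation count is that of standard recompression \cite{borm}. An upward sweep of QR factorizations makes the given bases $\widetilde U_\tau$ of $X$ orthonormal. A downward sweep gives matrices $Y_\tau$ of order at most $b_\tau$ with $H_\tau(X)H_\tau(X)^*=\widetilde U_\tau Y_\tau Y_\tau^*\widetilde U_\tau^*$. The singular values, the new transfer matrices and the new coupling matrices are computed from these small matrices. Each node requires a bounded number of dense operations, with dimensions given by its leaf size and the ranks of adjacent or paired nodes. \qed

\end{document}
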